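# Ridge Leverage Functions for Lossy Antenna Arrays: Gain Limits and Optimal Geometries

Claude

*Autonomous unpublished manuscript*

## Abstract

A line of $n$ lossless antennas can have gain close to $n^2$, but a small amount of ohmic loss removes most of this advantage. How much gain survives when the antennas may be placed anywhere has remained open. We study this question by viewing the optimal gain as a ridge leverage function, in the sense of Avron et al., with the loss factor $\lambda$ as the ridge parameter.

The answer depends sharply on the dimension of the array. For large $n$, the best gain per antenna is exactly $\ln(1+1/\lambda)$ on a line, has the same logarithmic order in a plane, and is exactly $1/\lambda$ in space. The last value is reached, up to a factor $1-\epsilon$, throughout the range $\lambda\ge n^{-1+\epsilon}$. Our arrays have directivity $n^{2-\epsilon}$, although their antennas are at least half a wavelength apart and carry nearly equal, in-phase currents. We also show that such currents cannot give directivity above $O(n^{2.05})$.

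## 1 Introduction

An antenna array concentrates radiation in a chosen direction by interference. Given isotropic antennas at distinct points $x_1,\dots,x_n\in\mathbb R^3$, measured in wavelengths, and currents $\alpha\in\mathbb C^n$, the far field in direction $\eta\in S^2$ is
$$f_\alpha(\eta)\equiv\sum_{j=1}^n\alpha_j e^{2\pi i x_j^T\eta}.$$
The radiated power is $\int|f_\alpha|^2d\mu$, where $\mu$ is the uniform probability measure on the sphere. The power lost as heat is $\lambda\|\alpha\|_2^2$, where $\lambda$ is the ratio of an antenna's loss resistance to its radiation resistance [IN10]. The optimal *gain* in direction $u$ is
$$G_\lambda(u)\equiv\max_{\alpha\ne0}\frac{|f_\alpha(u)|^2}{\int|f_\alpha|^2d\mu+\lambda\|\alpha\|_2^2}.\tag{1}$$
When $\lambda=0$, the quotient is called the *directivity*. The same quotient governs microphone arrays in diffuse noise, with $\lambda$ measuring sensor noise.

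Uzkov [Uzk46] showed that the directivity of a line array tends to $n^2$ as its spacing tends to zero. This *superdirectivity* uses very large currents of alternating sign, so it is fragile under loss. For positive $\lambda$, the Cauchy–Schwarz inequality gives $G_\lambda(u)\le n/\lambda$. Known designs fall far below this ceiling when $\lambda$ is small.

This leaves a basic question: what is the largest gain of $n$ lossy antennas, over all geometries? In particular, does nearly quadratic gain require large cancelling currents, or can the positions do the work instead? We prove the following.

- Every linear array has gain at most $n\ln(1+1/\lambda)$ in every direction, and this is asymptotically exact (Theorem 2).
- Every planar array has gain $O(n\min\{n,\ln(1+1/\lambda)\})$ (Theorem 3).
- In three dimensions the ceiling $n/\lambda$ is attained, up to a factor $1-\epsilon$, for all large $n$ and all $\lambda\ge n^{-1+\epsilon}$ (Theorem 4 and Corollary 5). The gain per antenna is thus exponentially larger than in any linear or planar design.
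- With conventional beam steering, no array has directivity above $O(n^{2.05})$ (Theorem 6). Our construction uses such steering and reaches $n^{2-\epsilon}$.

## 2 Preliminaries

### 2.1 Setup and Notation

We write $e(t)=e^{2\pi it}$ and $n_\lambda=n/\lambda$. Unmarked norms are Euclidean. For $r\in\{1,2,3\}$, let $G^{(r)}_\lambda(n)$ be the supremum of (1) over all directions and all arrays of $n$ points in an $r$-dimensional subspace.

If the array lies in a subspace, $f_\alpha(\eta)$ depends only on the projection of $\eta$ onto it. In that case we use $u$ and $\mu$ for their projections. For a line, $\mu$ has density $1/2$ on $[-1,1]$. For a plane, it has density $(2\pi)^{-1}(1-\|\eta\|^2)^{-1/2}$ on the unit disc.

### 2.2 Array Gain as a Ridge Leverage Function

Let $z(\eta)_j=e(-x_j^T\eta)$, so that $f_\alpha(\eta)=z(\eta)^*\alpha$. Then
$$K\equiv\int z(\eta)z(\eta)^*d\mu(\eta)$$
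is the kernel matrix of the shift-invariant kernel $\sin(2\pi\|x\|)/(2\pi\|x\|)$.

**Proposition 1.** For $\lambda>0$, we have $G_\lambda(u)=z(u)^*(K+\lambda I)^{-1}z(u)\le n_\lambda$.

*Proof.* For any positive definite $A$, Cauchy–Schwarz gives
$$z^*A^{-1}z=\max_{\alpha\neq0}\frac{|z^*\alpha|^2}{\alpha^*A\alpha}.\tag{2}$$
Take $A=K+\lambda I\succeq\lambda I$ and use $\|z(u)\|^2=n$. ∎

So $G_\lambda$ is the ridge leverage function of Avron et al. [AKM+17], written as a density with respect to $\mu$. Formula (1) is their dual characterization (Lemma 15), and $n_\lambda$ is their generic upper bound (Proposition 4). They estimate the leverage function by constructing test functions for its variational formulas. We apply this method to a spectral measure carried by a sphere.

### 2.3 Related Work

The matrix formula for the optimal gain and its regularization are classical [GM55, CZK86]; see [Kra26] for a survey. Yang [Yan26] interprets lossless superdirectivity through Christoffel functions. Ivrlač and Nossek [IN10] and Pizzo and Lozano [PL26] study loss in uniformly spaced lines, which are the arrays that make Theorem 2 tight. Xu et al. [XZM+26] optimize positions on a line numerically. The ceiling $1/\lambda$ on the gain per antenna appears in [ISC26]. We know of no earlier geometry that approaches it for small $\lambda$.

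Without loss, inequalities for exponential sums give $O(n^2)$ for arbitrary lines [Erd17]. Parsons [Par87] considers three-dimensional arrays, but we are not aware of a proof of such a bound for non-collinear arrays of unrestricted size.

Our upper bounds combine two known devices. One is the use of shift invariance to bound exponential sums [BE06, EMM20]. The other is the determinant bound for online leverage scores [CMP16]. Our test vectors are smooth windows analyzed by Poisson summation, as in [AKM+17, Theorem 17], placed on cut-and-project sets [Mey72]. The use of a positive definite form in hidden coordinates is inspired by Behrend [Beh46]. Theorem 6 uses the standard method of a test measure with nonnegative Fourier transform; compare Konyagin [Kon01].

## 3 Upper Bounds for Linear and Planar Arrays

We first determine what can be achieved on a line, with no restriction on spacing or direction.

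**Theorem 2.** For every $n$ and $\lambda>0$,
$$G^{(1)}_\lambda(n)\le n\ln(1+1/\lambda).$$
For fixed $\lambda$, the ratio of the two sides tends to $1$ as $n\to\infty$.

A second dimension changes the answer by at most a constant factor.

**Theorem 3.** For every $n$ and $\lambda>0$,
$$G^{(2)}_\lambda(n)\le200\,n\ln\Big(1+\frac1{200\lambda}\Big).$$
Furthermore, $G^{(2)}_0(n)=O(n^2)$.

The proofs are in Appendices A and B. In particular, a planar array can have gain $n^{1+c}$ only if $\lambda\le\exp(-\Omega(n^c))$.

## 4 Improved Arrays in Three Dimensions

In three dimensions this exponential requirement disappears.

**Theorem 4.** For every $\epsilon\in(0,1)$ and all sufficiently large $n$, there are $n$ points in $\mathbb R^3$ at mutual distances at least $1/2$, and currents $0\le\alpha_j\le(1+\epsilon)/n$, such that for $u=(0,0,1)$,
$$f_\alpha(u)=\sum_j\alpha_j=1\qquad\text{and}\qquad\int|f_\alpha|^2d\mu\le n^{-2+\epsilon}.$$
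Consequently, for all $\lambda\geq0$,
$$G_\lambda(u)\ge\frac1{n^{-2+\epsilon}+(1+\epsilon)\lambda/n}.$$

**Corollary 5.** For every $\epsilon\in(0,1)$, all sufficiently large $n$, and all $\lambda\ge n^{-1+\epsilon}$,
$$(1-\epsilon)n_\lambda\le G^{(3)}_\lambda(n)\le n_\lambda.$$
In particular, $G^{(3)}_\lambda(n)/n\to1/\lambda$ for each fixed $\lambda>0$.

*Proof.* Apply Theorem 4 with $\epsilon/2$. The denominator is at most $(1+\epsilon/2+n^{-\epsilon/2})/n_\lambda$. The upper bound is Proposition 1. ∎

For example, at $\lambda=1/n$ we obtain gain $n^{2-o(1)}$, while every planar array has gain $O(n\log n)$.

Call the currents *conventional* for direction $u$ if $\alpha_je(x_j^Tu)\ge0$ for all $j$. This is ordinary phase steering with an arbitrary amplitude taper. The currents in Theorem 4 are conventional, and their exponent is nearly the best possible in this class.

**Theorem 6.** There is an absolute constant $C$ such that every array of $n$ points in $\mathbb R^3$ with conventional currents satisfies
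$$|f_\alpha(u)|^2\le Cn^{2.05}\int|f_\alpha|^2d\mu.$$

Thus conventional currents cannot reach gain $n_\lambda/2$ unless $\lambda=\Omega(n^{-1.05})$. The proof is in Appendix D.

## 5 Bounding the Leverage Function of an Array

We now give the two tools behind Theorems 2–4. Both work with test vectors in (2).

### 5.1 Upper Bound: Shifted Test Vectors

Translating $f_\alpha$ changes only the phases of $\alpha$. One good test vector therefore certifies large leverage in many shifted problems, and a determinant limits how many of these can be large at once.

Given random vectors $y_1,\dots,y_m$, define their *pair measure* to be
$$\pi\equiv\frac1{m^2}\sum_{l<k}\mathrm{law}(u+y_l-y_k).$$

**Lemma 7.** Let $\lambda>0$. Suppose that for every $m$ there are random vectors $y_1,\dots,y_m$ with $\pi\le C\mu$. Then
$$G_\lambda(u)\le Cn\ln\Big(1+\frac1{C\lambda}\Big).$$

*Proof.* Put
$$A_k=\lambda I+\frac1{Cm}\sum_{l\le k}z(y_l)z(y_l)^*,\qquad \ell_k=z(y_k)^*A_{k-1}^{-1}z(y_k).$$
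Fix $\alpha$. The function $y\mapsto f_\alpha(u+y-y_k)$ equals $f_\beta$ for some $\beta$ with $\|\beta\|=\|\alpha\|$. Using $\beta$ in (2) gives $|f_\alpha(u)|^2\le\ell_kE_k$, where
$$E_k=\lambda\|\alpha\|^2+\frac1{Cm}\sum_{l<k}|f_\alpha(u+y_l-y_k)|^2.$$
Take square roots, average over $k$ and over the randomness, and apply Cauchy–Schwarz. Since $\pi\le C\mu$,
$$|f_\alpha(u)|^2\le\mathbb E\Big[\frac1m\sum_k\ell_k\Big]\cdot\Big(\lambda\|\alpha\|^2+\int|f_\alpha|^2d\mu\Big).\tag{3}$$

We have $\det A_k=(1+\ell_k/(Cm))\det A_{k-1}$ and $\ell_k\le n_\lambda$. The inequality $t\le(1+t)\ln(1+t)$ therefore gives
$$\frac1m\sum_k\ell_k\le C\Big(1+\frac{n_\lambda}{Cm}\Big)\ln\det(A_0^{-1}A_m).\tag{4}$$
The trace of $A_0^{-1}A_m$ is $n(1+1/(C\lambda))$. By the AM–GM inequality, its log determinant is at most $n\ln(1+1/(C\lambda))$. Substitute into (3) and let $m\to\infty$. ∎

**Theorems 2 and 3: proof outline (details in Appendices A and B).** At an endpoint of $[-1,1]$, sorted uniform samples satisfy the hypothesis with $C=1$. At the boundary of the disc, the differences $y_l-y_k$ must stay inside a parabola. We achieve this by sampling from the graph of a random Hölder-$1/2$ function.

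### 5.2 Lower Bound: Softened Combs

Our test function is a product of combs, each negligible away from a lattice.

**Lemma 8.** Fix $d\ge1$ and $\delta,q>0$, and let $T$ be sufficiently large. For every symmetric $D\succeq TI_d$, the set $S=\{m\in\mathbb Z^d:\|D^{-1}m\|\le1\}$ has size $O_d(\det D)$ and carries probability weights $w_m\le(1+\delta)/|S|$ with the following property. The function
$$g_D(y)\equiv\sum_{m\in S}w_me(m^Ty)$$
satisfies $|g_D(y)|\le T^{-q}$ unless $\|D(y-v)\|\le T$ for some $v\in\mathbb Z^d$.

*Proof.* For a fixed smooth, compactly supported $W$, Poisson summation gives
$$\sum_mW(D^{-1}m)e(m^Ty)=\det D\sum_v\widehat W(D(v-y)).$$
The points $D(v-y)$ are $1$-separated and $\widehat W$ decays faster than any power. So the terms with $\|D(v-y)\|\ge T$ contribute $O(T^{-q-1})$ to the last sum.

Choose such functions with $0\le W_-\le\mathbf 1_{\{\|\cdot\|\le1\}}\le W_+$ and $\int W_+<(1+\delta)\int W_-$. Taking $y=0$ shows that
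$$Z_\pm\equiv\sum_mW_\pm(D^{-1}m)=\det D\,\Big(\int W_\pm+o(1)\Big).$$
Hence $|S|\le Z_+\le(1+\delta)Z_-$ for large $T$. The weights $w_m=W_-(D^{-1}m)/Z_-$ have the stated properties. ∎

**Theorem 4: proof outline (details in Appendix C).** Suppose the beam is already narrow, and rescale its two transverse coordinates to $s_1,s_2\in[-R,R]$. We use two combs of about $R$ antennas each to confine $s_i$ near $\theta^Tv_i$. Here $\theta$ is a generic unit vector in $\mathbb R^d$, and $v_i\in\mathbb Z^d$ has a short component $v_i^\perp$ orthogonal to $\theta$. This leaves about $R^2$ unwanted lobes.

The curvature of the sphere lets a vertical comb test whether $s_1^2+s_2^2$ is near an integer. By Pythagoras,
$$(\theta^Tv_1)^2+(\theta^Tv_2)^2\equiv-\|v_1^\perp\|^2-\|v_2^\perp\|^2\pmod1.$$
The two terms on the right cannot cancel. Moreover, every nonzero $v_i$ in range has $\|v_i^\perp\|\ge R^{-O(1/d)}$. So a vertical comb of only $R^{O(1/d)}$ antennas removes all the unwanted lobes.

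This step multiplies the number of antennas by about $R^2$ and divides the area of the beam by $R^4$. Repeating it gives an exponent approaching $2$.

## 6 Conclusions

We have determined the asymptotic gain per antenna under ohmic loss, exactly for lines and for space, and up to a constant factor for planes. The logarithmic dependence on the loss is a feature of linear and planar geometry. In space, nearly quadratic gain needs neither close spacing nor cancelling currents.

The construction is theoretical. It has a very large aperture, needs precise positions, and is tuned to one frequency. Two questions remain open. We have not determined $G_\lambda^{(3)}(n)$ for arbitrary complex currents when $\lambda\lesssim1/n$, which includes the question of whether $n^2$ bounds the lossless directivity of every geometry. For conventional currents, the optimal exponent lies between $2$ and $2.05$, and we conjecture that it is $2$.

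## References

[AKM+17] H. Avron, M. Kapralov, C. Musco, C. Musco, A. Velingker, and A. Zandieh. Random Fourier features for kernel ridge regression: Approximation bounds and statistical guarantees. ICML, 2017. Numbering follows arXiv:1804.09893.

[BE06] P. Borwein and T. Erdélyi. Nikolskii-type inequalities for shift invariant function spaces. *Proc. AMS* 134, 2006.

[Beh46] F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *PNAS* 32, 1946.

[CMP16] M. B. Cohen, C. Musco, and J. Pachocki. Online row sampling. APPROX, 2016.

[CZK86] H. Cox, R. Zeskind, and T. Kooij. Practical supergain. *IEEE Trans. ASSP* 34, 1986.

[EMM20] T. Erdélyi, C. Musco, and C. Musco. Fourier sparse leverage scores and approximate kernel learning. NeurIPS, 2020.

[Erd17] T. Erdélyi. Inequalities for exponential sums. *Sbornik: Mathematics* 208, 2017.

[GM55] E. N. Gilbert and S. P. Morgan. Optimum design of directive antenna arrays subject to random variations. *Bell Syst. Tech. J.* 34, 1955.

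[GS58] U. Grenander and G. Szegő. *Toeplitz Forms and Their Applications.* University of California Press, 1958.

[IN10] M. T. Ivrlač and J. A. Nossek. Toward a circuit theory of communication. *IEEE Trans. Circuits Syst. I* 57, 2010.

[ISC26] G. Iacovelli, C. K. Sheemar, and S. Chatzinotas. Mutual-coupling-aware movable and fluid antennas on holographic surfaces. arXiv:2609.04968, 2026.

[Kon01] S. V. Konyagin. On the distances between points on the plane. *Math. Notes* 69, 2001.

[Kra26] A. Krasnok. Advanced superdirective antennas. arXiv:2602.04121, 2026.

[Mey72] Y. Meyer. *Algebraic Numbers and Harmonic Analysis.* North-Holland, 1972.

[Naz93] F. L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *Algebra i Analiz* 5, 1993.

[Par87] A. T. Parsons. Maximum directivity proof for three-dimensional arrays. *J. Acoust. Soc. Am.* 82, 1987.

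[PL26] A. Pizzo and A. Lozano. Super-beamforming in holographic MIMO. arXiv:2605.20377, 2026.

[Ste93] E. M. Stein. *Harmonic Analysis.* Princeton University Press, 1993.

[Uzk46] A. I. Uzkov. An approach to the problem of optimum directive antennae design. *Doklady Acad. Sci. URSS* 53, 1946.

[XZM+26] W. Xu, L. Zhu, W. Ma, A. Liu, and R. Zhang. Directivity enhancement of movable antenna arrays with mutual coupling. arXiv:2603.16472, 2026.

[Yan26] H. Yang. Superdirectivity as boundary concentration under spectral collision. arXiv:2606.08174, 2026.

## A Proof of Theorem 2

### A.1 Upper Bound

By symmetry, assume $u=-1+2p$ with $0\le p\le1/2$. Put $a=2p$ and $b=2-2p$. To apply Lemma 7 with $C=1$, we need the differences in the pair measure to lie in $[-a,b]$ and to have density at most $1/2$.

Draw $m$ independent uniform points in $[0,b]$. Partition the line by a uniformly shifted grid of width $a$. List the cells from right to left, and list the points within each cell in random order. If $a=0$, simply list the points in decreasing order.

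For two of the samples, $\Delta=y-y'$ has density $(b-|\Delta|)_+/b^2$. They share a cell with probability $r=(1-|\Delta|/a)_+$, where $r=0$ if $a=0$.

If $\Delta<0$, then $y$ precedes $y'$ with probability $r/2$. The pair density therefore vanishes below $-a$, and is otherwise at most $1/(2b)\le1/2$.

If $\Delta>0$, then $y$ precedes $y'$ with probability $1-r/2$, and $\Delta\ge a(1-r)$. The pair density is at most
$$\Big(1-\frac r2\Big)\frac{b-a(1-r)}{b^2}=\frac{(1-r/2)(1-2p+pr)}{2(1-p)^2}\le\frac12.$$
The last step is AM–GM, since the two factors in the numerator sum to at most $2(1-p)$. Lemma 7 now gives the bound.

### A.2 Tightness

Fix $W\in(0,1)$ and take $x_j=jW/2$ and $u=1$. Let
$$A(L)=\lambda I+\frac12\int_0^Lz(\eta)z(\eta)^*d\eta,\qquad\Phi(L)=\ln\det A(L).$$
By (2) and a shift,
$$2\Phi'(L)=z(L)^*A(L)^{-1}z(L)=\max_\alpha\frac{|f_\alpha(1)|^2}{\frac12\int_{1-L}^1|f_\alpha|^2+\lambda\|\alpha\|^2}.$$
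For $L\ge2$ this is at most $G_\lambda(1)$. Hence
$$\Phi(2/W)-\Phi(2)\le\frac{1-W}{W}\,G_\lambda(1).$$

The function $z$ has period $2/W$, so $A(2/W)=(\lambda+1/W)I$. The matrix $A(2)$ is Toeplitz. Its symbol equals $\lambda+1/W$ on a fraction $W$ of the circle and $\lambda$ elsewhere.

Szegő's theorem [GS58] states that, for a bounded symbol bounded away from zero, $n^{-1}\ln\det$ converges to the mean of the logarithm of the symbol. Thus
$$\Phi(2/W)-\Phi(2)=n(1-W)\ln\Big(1+\frac1{W\lambda}\Big)+o(n).$$
It follows that $\liminf_n G^{(1)}_\lambda(n)/n\ge W\ln(1+1/(W\lambda))$. Let $W\to1$. ∎

## B Proof of Theorem 3

### B.1 A Random Hölder Curve

Let $b_0,b_1,\dots$ be independent and uniform in the unit disc, and set
$$h(s)=\sum_{j\ge0}2^{-j}\,b_j^T(\cos4^js,\ \sin4^js).$$

**Claim 9.** If $\Delta=s-s'\in(0,1/2]$, then $h(s)-h(s')$ has absolute value at most $\sqrt{18\Delta}$ and density at most $1.1/\sqrt\Delta$.

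*Proof.* The increment equals $\sum_jc_jU_j$, where $c_j=2^{1-j}|\sin(4^j\Delta/2)|$. The $U_j$ are independent and have the semicircle law on $[-1,1]$, whose density is at most $2/\pi$.

Choose $J\geq0$ with $t=2^J\sqrt\Delta\in(2^{-1/2},2^{1/2}]$. Then
$$\sum_jc_j\le2^{J+1}\Delta+2^{1-J}=2\sqrt\Delta\,(t+1/t)\le\sqrt{18\Delta}.$$
Also $c_J=2\sqrt\Delta\sin(t^2/2)/t\ge t\sqrt\Delta\sin1\ge0.59\sqrt\Delta$. Conditioning on all the variables except $U_J$ gives the density bound. ∎

### B.2 Lossy Arrays

Rotate so that $u=(-1+\delta,0)$ with $\delta\in[0,1]$. Draw independent uniform $s_k\in[0,1/2]$ and $\zeta_k\in[0,1]$. List the points
$$y_k=\Big(s_k,\ \frac{h(s_k)+\sqrt\delta\,\zeta_k}7\Big)$$
in decreasing order of $s_k$.

For $l<k$, write $u+y_l-y_k=(-1+w,Y)$, where $w=\delta+\Delta\le3/2$ and $\Delta=s_l-s_k$. Claim 9 and Cauchy–Schwarz give
$$Y^2\le19w/49<w(2-w),$$
so this point lies in the unit disc. The density of $\mu$ there is at least $1/(2\pi\sqrt{2w})$.

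Given $s_l$ and $s_k$, the density of $Y$ is at most
$$7\min\{1.1/\sqrt\Delta,\ 1/\sqrt\delta\}\le10.5/\sqrt w.$$
Under the pair measure, $\Delta$ has density at most $2$. Hence $\pi\le42\sqrt2\,\pi_0\,\mu\le200\mu$, where $\pi_0=3.14\ldots$ denotes the circle constant. Lemma 7 gives the first claim.

### B.3 Lossless Arrays

We use the Turán–Nazarov inequality [Naz93]. If $g$ is a sum of $n$ exponentials with real frequencies and $E$ is a measurable subset of an interval $I$, then
$$\sup_I|g|\le(C|I|/|E|)^{n-1}\sup_E|g|$$
for an absolute constant $C$.

Take $I=[-3,3]$. Let $E$ be the part of $[-1/2,1/2]$ on which $|g|^2$ is at most twice its mean over that interval, so $|E|\ge1/2$. Applying the resulting bound in each coordinate gives, with $Q=[-1/2,1/2]^2$ and an absolute constant $C_0$,
$$\sup_{[-3,3]^2}|f_\alpha|^2\le C_0^n\int_Q|f_\alpha|^2\quad\text{for all }\alpha.\tag{5}$$

Repeat the proof of Lemma 7 with the points of Section B.2, replacing $\lambda I$ by $A_0=C_0^{-n}\int_Qzz^*$. Both $y_k$ and $u+Q-y_k$ lie in $[-3,3]^2$. The term $\lambda\|\alpha\|^2$ in $E_k$ becomes
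$$C_0^{-n}\int_{u+Q-y_k}|f_\alpha|^2\le\int_Q|f_\alpha|^2\le7\int|f_\alpha|^2d\mu.$$

By (2) and (5), $\ell_k\le z(y_k)^*A_0^{-1}z(y_k)\le C_0^{2n}$. So (4) holds with $C_0^{2n}$ in place of $n_\lambda$, and its log determinant is at most $n\ln(1+C_0^{2n})$. Letting $m\to\infty$ gives
$$G_0(u)\le1600\,n\ln(1+C_0^{2n})=O(n^2).\qquad∎$$

## C Proof of Theorem 4

Fix an integer $d\ge8$ with $12/(d+7)<\epsilon$. Fix $\delta\in(0,1)$ with $(1+\delta)^{3d+2}/(1-\delta)\le1+\epsilon$. Throughout, $T$ is a sufficiently large integer, and implied constants may depend on $d$ and $\delta$. Set
$$R=T^{d^2-d-1},\qquad M=T^{2d+2},\qquad\beta=T/M,\qquad\rho_j=R^{2j+1}.$$

### C.1 Construction of the Array and the Currents

For a unit vector $\theta\in\mathbb R^d$, write $v^\perp=v-(\theta^Tv)\theta$.

**Claim 10.** There is a unit vector $\theta$ such that every nonzero $v\in\mathbb Z^d$ satisfies:

1. $\|v^\perp\|\ge T^{-d}$ if $\|v\|\le2R$;
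2. $|\theta^Tv|\ge T^{-d}$ if $\|v\|\le5T$.

*Proof.* Choose $\theta$ uniformly at random. A given $v$ violates (1) with probability $O((T^{-d}/\|v\|)^{d-1})$. These probabilities sum to $O(RT^{-d(d-1)})=O(1/T)$. A given $v$ violates (2) with probability $O(T^{-d}/\|v\|)$, and these also sum to $O(1/T)$. ∎

Fix such a $\theta$, and let
$$D=RM\,\theta\theta^T+2T(I-\theta\theta^T),\qquad L=2R^2T.$$
Choose $q$ so that $T^{-q}=R^{-2d-2}$; this $q$ depends only on $d$. Apply Lemma 8 to $D$ in dimension $d$, and to $L$ and $M$ in dimension one. Define
$$f(\eta)=g_L(\eta_1/2)\,g_L(\eta_2/2)\prod_{j=1}^dg_D(\rho_j\eta_1\theta)\,g_D(\rho_j\eta_2\theta)\,g_M(2\rho_j^2\eta_3).\tag{6}$$

Expanding (6) gives the far field of an array with nonnegative currents summing to $1$. Each of the first two coordinates of an antenna has the form $m_0/2+\sum_j\rho_j\theta^Tm_j$. The third has the form $\sum_j2\rho_j^2k_j$ with integers $k_j$. The third coordinate is thus an integer, so $f(u)=1$.

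Since $\det D=O(RT^{3d+1})$, the number of terms is
$$n_T=O\big(R^4T^2\,(R^2T^{8d+4})^d\big)\le R^{2d+14}.\tag{7}$$
Here we used $8d^2+4d+2<10(d^2-d-1)$ for $d\ge8$. Every coefficient is at most $(1+\delta)^{3d+2}/n_T$.

### C.2 Bounding the Radiated Power

Call a factor of (6) *active* at $\eta$ if its modulus exceeds $T^{-q}$.

**Lemma 11.** Let $\eta\in S^2$ satisfy $|\eta_1|,|\eta_2|\le R^{-2j}$, where $1\le j\le d$. If the three factors with index $j$ are active, then $|\eta_1|,|\eta_2|\le R^{-2j-2}$.

*Proof.* Put $\rho=\rho_j$ and $s_i=\rho\eta_i$ for $i=1,2$, so that $|s_i|\le R$. Since the two factors $g_D$ are active, Lemma 8 gives $v_1,v_2\in\mathbb Z^d$ with
$$|s_i-\theta^Tv_i|\le\beta/R,\qquad\|v_i^\perp\|\le1/2.\tag{8}$$
In particular $\|v_i\|\le2R$, and
$$\big|s_i^2-\|v_i\|^2+\|v_i^\perp\|^2\big|=\big|s_i^2-(\theta^Tv_i)^2\big|\le3\beta.\tag{9}$$

For $y\in[0,1]$ we have $0\le1-y/2-\sqrt{1-y}\le y^2/2$. Taking $y=\eta_1^2+\eta_2^2$ and using $\rho\ge R^3$,
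$$\big|2\rho^2|\eta_3|-2\rho^2+s_1^2+s_2^2\big|\le4R^4/\rho^2\le\beta.\tag{10}$$
Since the factor $g_M$ is active, $2\rho^2|\eta_3|$ is within $\beta$ of an integer.

The numbers $2\rho^2$ and $\|v_i\|^2$ are integers. By (9) and (10), the quantity $P=\|v_1^\perp\|^2+\|v_2^\perp\|^2$ is therefore within $8\beta$ of an integer. But $0\le P\le1/2$ by (8), so
$$P\le8\beta<T^{-2d}.$$
Claim 10(1) forces $v_1=v_2=0$. Now (8) gives $|s_i|\le1/R$, as required. ∎

Suppose every factor of (6) is active at $\eta$. The two factors $g_L$ put $\eta_1/2$ and $\eta_2/2$ within $1/(2R^2)$ of integers, and those integers must be zero. So $|\eta_1|,|\eta_2|\le R^{-2}$. Applying Lemma 11 for $j=1,\dots,d$ gives $|\eta_1|,|\eta_2|\le R^{-2d-2}$. Such directions have measure at most $2R^{-4d-4}$.

In every other direction $|f|\le T^{-q}$, because all factors have modulus at most $1$. Thus
$$\int|f|^2d\mu\le3R^{-4d-4}.\tag{11}$$

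### C.3 Bounding the Separation

Consider two distinct terms in the expansion of (6). Suppose their indices for the first coordinate differ, and let $j$ be the largest index at which they do. If $j=0$, the antennas are at least $1/2$ apart.

If $j\ge1$, the difference $m\ne0$ of the two indices has $\|m^\perp\|\le4T$. Either $|\theta^Tm|\ge1$ or $\|m\|\le5T$, so Claim 10(2) gives $|\theta^Tm|\ge T^{-d}$. Index $j$ therefore contributes at least $\rho_jT^{-d}$ to the difference of coordinates. All smaller indices together contribute $O(\rho_jM/R)=o(\rho_jT^{-d})$. The distance is again at least $1/2$.

The second coordinate is identical. In the third, the largest differing index contributes at least $2\rho_j^2$, and the smaller ones contribute $O(\rho_j^2M/R^4)$. So all $n_T$ antennas are distinct and $1/2$-separated.

### C.4 Arbitrary Array Sizes

Given a large $n$, take the largest $T$ with $R^{2d+14}\le\delta n$. Then $R^{2d+14}\ge\delta n/2$, and $n_T\le\delta n$ by (7).

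Place $k=\lfloor n/n_T\rfloor$ copies of the array far apart along the first axis, and divide all currents by $k$. Put the remaining antennas far away, with zero current. Since $kn_T\ge(1-\delta)n$, every current is at most $(1+\epsilon)/n$.

The new far field is $f$ times a factor that has modulus at most $1$ and equals $1$ at $u$. By (11), the radiated power is at most
$$3(\delta n/2)^{-2+12/(d+7)}\le n^{-2+\epsilon}$$
for large $n$. ∎

## D Proof of Theorem 6

Rotate so that $u=(0,0,1)$, and put $c=0.49$.

**Lemma 12.** There is a probability measure $\nu$ on $S^2$ with $d\nu/d\mu=O(\|\eta-u\|^{2c-2})$ such that
$$\operatorname{Re}\int e(x^T(\eta-u))\,d\nu(\eta)\ge0\quad\text{for all }x\in\mathbb R^3.$$

*Proof of Theorem 6.* Let $a_j=\alpha_je(x_j^Tu)\ge0$, normalized so that $\sum_ja_j=1$. Expanding the square and applying Lemma 12 to the off-diagonal terms,
$$\int|f_\alpha|^2d\nu\ge\sum_ja_j^2\ge1/n.$$
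Since $|f_\alpha|\le1$, splitting the sphere at distance $r$ from $u$ gives
$$\int|f_\alpha|^2d\nu\le Cr^{2c}+Cr^{2c-2}\int|f_\alpha|^2d\mu.$$
Choose $r$ with $Cr^{2c}=1/(2n)$. Then $\int|f_\alpha|^2d\mu\ge r^2=(2Cn)^{-1/c}$, and $1/c<2.05$. ∎

We prove Lemma 12 by comparing a small cap of the sphere with a paraboloid. We first need a one-dimensional estimate.

**Claim 13.** Let
$$I(w)=\int_0^1\cos(ws-\pi c/2)\,s^{c-1}(1-s)^{-c}\,ds.$$
Then $I(w)>0$ for all $w\ge0$, and $I(w)\ge0.005\,\Gamma(c)w^{-c}$ for $w\ge2.34$.

*Proof.* For $w\le2.34<\pi(1+c)/2$, the integrand is positive.

For larger $w$, write the cosine as $\operatorname{Re}(e^{i\pi c/2}e^{-iws})$. Deform $[0,1]$ into the two rays $s=-iy$ and $s=1-iy$, $y\geq0$. Bounding the second integral in modulus,
$$I(w)\ge\int_0^\infty e^{-wy}y^{c-1}\operatorname{Re}(1+iy)^{-c}\,dy-\int_0^\infty e^{-wy}y^{-c}\,dy.$$
Taylor's theorem gives $\operatorname{Re}(1+iy)^{-c}\ge1-c(c+1)y^2/2$. Hence
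$$I(w)\ge\Gamma(c)w^{-c}\Big(1-\frac{c^2(c+1)^2}{2w^2}-\frac{\Gamma(1-c)}{\Gamma(c)}w^{2c-1}\Big).$$
We have $\Gamma(0.51)/\Gamma(0.49)<0.962$. For $w\ge2.34$, the two subtracted terms are therefore at most $0.049$ and $0.946$. ∎

*Proof of Lemma 12.* Let $\chi\ge0$ be a smooth function on $\mathbb R^2$, supported in the disc of radius $1/2$ and equal to $1$ near $0$. Put
$$\phi_\gamma(\zeta)=2\gamma^{-2}\big(1-\sqrt{1-\gamma^2\|\zeta\|^2}\big),\qquad\phi_0(\zeta)=\|\zeta\|^2.$$
For $x\in\mathbb R^2$, $t\in\mathbb R$ and $h>0$, define
$$H_\gamma(x,t,h)=\int_{\mathbb R^2}e^{i(x^T\zeta+t\phi_\gamma(\zeta))}\,e^{-h\|\zeta\|^2}\chi(\gamma\zeta)\,\|\zeta\|^{2c-2}\,d\zeta.$$

Let $\nu$ be the normalized image of $e^{-\|\zeta\|^2}\chi(\gamma\zeta)\|\zeta\|^{2c-2}d\zeta$ under the map $\zeta\mapsto(\gamma\zeta,\sqrt{1-\gamma^2\|\zeta\|^2})$. It has the required density bound. It remains to find $\gamma>0$ with $\operatorname{Re}H_\gamma(x,t,1)\ge0$ for all $x$ and $t$.

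A change of variables gives
$$H_\gamma(x,t,h)=\rho^{-2c}H_{\gamma/\rho}(x/\rho,\ t/\rho^2,\ h/\rho^2).\tag{12}$$
Apply this with $h=1$ and $\rho=\max\{\|x\|,|t|^{1/2},1\}$. It then suffices to prove positivity, for all small $\gamma$, on the compact set
$$\Sigma=\{(x,t,h):h\ge0,\ \max\{\|x\|,|t|,h\}=1\}.$$
Values at $h=0$ are defined by the series in the next step.

*Passing to the paraboloid.* Split the integral by a smooth partition of unity into a piece on $\|\zeta\|\le2$ and pieces on $2^{k-1}\le\|\zeta\|\le2^{k+1}$ for $k\ge1$. We claim that piece $k$ is $O(2^{(2c-1)k})$, uniformly on $\Sigma$ and in $\gamma\in[0,1]$.

If $h=1$, this follows from the Gaussian factor. Otherwise $\max\{\|x\|,|t|\}=1$. The piece vanishes unless $2^k\gamma\le1$. After rescaling, it is $2^{2ck}$ times the Fourier transform, at frequency $(2^kx,4^kt)$, of a smooth measure on the graph of $\phi_{2^k\gamma}$.

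These graphs and densities have uniformly bounded derivatives, and the Hessians of the graphs are at least $2I$. By stationary phase, the Fourier transforms of such surface measures are $O(1/\|\text{frequency}\|)$, with a uniform constant [Ste93, Chapter VIII, §3]. The frequency has norm at least $2^k$, which proves the claim.

Since $2c<1$, the series of pieces converges uniformly. Each piece is continuous in all the parameters. Hence $H_0$ is continuous on $\Sigma$, and $H_\gamma\to H_0$ uniformly there. It is now enough to show that $\operatorname{Re}H_0>0$ on $\Sigma$.

*Positivity for the paraboloid.* By (12), $H_0$ extends continuously to all $(x,t,h)\ne0$ with $h\ge0$, and it tends to zero at infinity. Put $p=h-it$. Integrating in polar coordinates and using Euler's integral for ${}_1F_1$ gives
$$H_0=\pi\Gamma(c)\,p^{-c}\,{}_1F_1\Big(c;1;-\frac{\|x\|^2}{4p}\Big)=\frac{\pi p^{-c}}{\Gamma(1-c)}\int_0^1e^{-s\|x\|^2/(4p)}s^{c-1}(1-s)^{-c}\,ds.$$
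This holds for $h>0$, and by continuity whenever $p\ne0$. If $x=0$, the real part is positive because $\operatorname{Re}p^{-c}>0$.

Now fix $x\ne0$. For $h=0$ and $t\ne0$, Claim 13 gives
$$\operatorname{Re}H_0=\frac{\pi|t|^{-c}}{\Gamma(1-c)}\,I\Big(\frac{\|x\|^2}{4|t|}\Big)>0.$$
The second part of that claim shows that the limit at $t=0$ is also positive. Thus $\operatorname{Re}H_0$ is harmonic in $\operatorname{Re}p>0$, is positive on the boundary, and vanishes at infinity. By the minimum principle it is positive throughout. ∎
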